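# Robust Synthesis for Interval and Polytopic SISO Plants: Controller Order at a Regular Margin and Nonexistence of an Algebraic Test

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the controller order grows as one approaches the optimal stability margin of a fixed polytope of single-input single-output plants. The margin is assumed finite and positive. We also assume that no plant of the critical polytope has a cancellation on the imaginary axis or at infinity, and that at no finite nonzero frequency do all plants have the same response. Then the least order that achieves the fraction $1-\varepsilon$ of the margin is either bounded or $\Theta(\log^2(1/\varepsilon))$, according as a unique limiting controller is rational or not. For such interval plants with a fixed numerator, the order is bounded exactly when one Kharitonov edge determines the margin. We also prove that the stabilizable second-order interval plants do not form a semialgebraic set. Thus Kharitonov's theorem has no algebraic counterpart in feedback synthesis.

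**Keywords:** Robust Synthesis, Strict Positive Realness (SPR), Interval Plants, Polytopic Plants, Segments, Controller Order, Rational Approximation.

## 1. INTRODUCTION

Strict positive realness (SPR) turns robust stability into a convex condition. Robust SPR synthesis asks for one fixed design that makes a whole uncertain family SPR. Its central questions are whether existence can be decided by a finite test, what order the design needs, and whether a box of uncertain coefficients can be handled through segments.

For a stable family of polynomials, the design is a common numerator of the same degree. Following Anderson et al. [1], Wang and Yu [2] proved that one exists for segments and for interval polynomials of order at most four. They deduced the interval case from the segment case, and asked how far this relationship extends. Segments were later settled in every order [3]. Xu et al. [4] recently showed that, for monic interval polynomials, existence is guaranteed exactly up to order nine.

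This paper treats the feedback form of the problem, in which the family need not be stable. Given a polytope of plants $b/a$ of order $n$, find fixed stable $X,Y$ such that $(aX+bY)/(s+1)^n$ is SPR for every plant. Rantzer and Megretski [5] showed that this is equivalent to stabilizing all the plants with one controller.

For a segment of plants, the problem reduces to Nevanlinna–Pick interpolation, which gives an algebraic test [6,7]; see [8] for recent work on matrix segments. With several parameters, the convex problem of [5] is infinite-dimensional. Ghulchak and Rantzer [9] found its dual and approximated the optimal margin numerically. These works leave open whether an algebraic test exists and what controller order is needed. Negative results are known for related problems. Simultaneous stabilizability of three isolated plants is not semialgebraic [10], and decentralized $H^\infty$ optima can be irrational [11].

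Under the two regularity conditions in the abstract, we prove that the order needed near a finite positive margin has only two possible growth rates: bounded, or $\log^2(1/\varepsilon)$. In the second case the family is strictly harder to stabilize than every segment it contains. This case already occurs for second-order interval plants, and for them we prove that no algebraic test exists.

The main step is to show that an irrational limiting controller switches only finitely often between segments as the frequency varies. The rate $\log^2(1/\varepsilon)$ then arises as it does in Newman's rational approximation of $|x|$ [12].

## 2. MAIN RESULTS

Let $H^n$ denote the real Hurwitz polynomials of degree exactly $n$. A *plant* is a pair $v=(a,b)$ of real polynomials of degree at most $n$, with transfer function $b/a$. A *polytope* is a set $F=\operatorname{conv}\{v_1,\dots,v_m\}$ of plants. It is an *interval plant* if the coefficients range independently over closed intervals.

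If the numerator of an interval plant is fixed, its four *Kharitonov edges* are the segments that join two Kharitonov denominators having the same even part or the same odd part.

**Definition 1** A pair $(x,y)$ of real polynomials of degree at most $d$ is a *stabilizing controller of order $d$* for $F$ if $ax+by\in H^{n+d}$ for all $(a,b)\in F$. We write $C=y/x$. We call $F$ *stabilizable* if such a pair exists for some $d$.

A small perturbation of $x$ always makes $C$ proper. As in [2], a biproper real rational function is SPR if it is stable and has positive real part on the imaginary axis.

**Lemma 1** [1,5] A polytope is stabilizable if and only if there are stable proper real rational $X,Y$ such that $(aX+bY)/(s+1)^n$ is SPR for all its members. Every stabilizing controller equals $Y/X$ for such a pair.

Fix a nominal plant $v_0$ in the relative interior of $F$, and put
$$F_\rho=v_0+\rho(F-v_0),\qquad \rho^*=\sup\{\rho: F_\rho\text{ is stabilizable}\}.$$
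Let $d(\varepsilon)$ be the least order of a stabilizing controller for $F_{(1-\varepsilon)\rho^*}$.

**Definition 2** The margin is *regular* if $0<\rho^*<\infty$ and the following hold.

- **(A1)** No $(a,b)\in F_{\rho^*}$ has $a(j\omega)=b(j\omega)=0$ for a real $\omega$, or has both coefficients of $s^n$ equal to zero.
- **(A2)** For each real $\omega\ne0$, the vectors $(a(j\omega),b(j\omega))$, $(a,b)\in F$, span $\mathbb C^2$.

Condition (A1) excludes the case where a single frequency already fixes the margin. For an interval plant with some uncertain coefficient, (A2) can fail only if the numerator or the denominator is fixed and vanishes at some $j\omega\ne0$. Strictly proper plants are allowed.

**Theorem 1** Suppose the margin is regular. There is a function $C^*$, meromorphic in $\operatorname{Re}s>0$ or identically $\infty$, such that any stabilizing controllers $C_\varepsilon$ for $F_{(1-\varepsilon)\rho^*}$ converge to $C^*$ as $\varepsilon\to0$. The convergence is locally uniform in the chordal metric. Moreover:

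(i) If $C^*$ is rational or identically $\infty$, then $d(\varepsilon)$ is bounded.

(ii) Otherwise there are $\kappa,K>0$, depending on the family, such that for all small $\varepsilon$
$$\kappa\log^2(1/\varepsilon)\le d(\varepsilon)\le K\log^2(1/\varepsilon).$$

**Theorem 2** Suppose the margin is regular.

(i) If some segment contained in $F_{\rho^*}$ is not stabilizable, then $d(\varepsilon)$ is bounded.

(ii) For an interval plant with a fixed numerator, $d(\varepsilon)$ is bounded if and only if one of the four Kharitonov edges of $F_{\rho^*}$ is not stabilizable.

**Theorem 3** The interval plant
$$\frac{(s-2)(s-4)}{s^2-9+\delta_2s^2+\delta_1s+\delta_0},\qquad |\delta_k|\le\rho, \tag{1}$$
has a regular margin, and its $C^*$ is a transcendental function. The set of interval endpoints for which a second-order interval plant is stabilizable is not semialgebraic, even among plants whose numerator has no uncertainty.

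## 3. PROOFS OF MAIN RESULTS

We use standard facts on Hardy spaces $\mathcal H^p$ [13] and semialgebraic sets [14]. The positive constants $K,N,\kappa,\gamma$ are independent of $\varepsilon$ and may change from line to line. For vectors in $\mathbb C^2$, write
$$V\cdot U=V_1U_1+V_2U_2,\qquad V\wedge U=V_1U_2-V_2U_1.$$

Until the proof of Theorem 3, rescale so that $\rho^*=1$ and $F=F_1$. Stabilizability is an open condition, so $F$ is not stabilizable.

Substitute $s=(1-z)/(1+z)$, and multiply plants by $(1+z)^n$ and controllers by $(1+z)^d$. Let $\mathbb D$ be the unit disc and $\mathbb T$ its boundary. Stabilization now means that no polynomial $v\cdot(x,y)$ vanishes in $\overline{\mathbb D}$.

A *solution* for a polytope is a real rational vector $u$, without poles in $\overline{\mathbb D}$, such that $\operatorname{Re}v\cdot u>0$ on $\mathbb T$ for every member $v$. The same inequality then holds in $\mathbb D$, so clearing denominators gives a stabilizing controller. If $u$ satisfies the inequality but has complex coefficients, we *symmetrize* it to $u(z)+\overline{u(\bar z)}$. This at most doubles the degree.

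Conversely, every stabilizing controller is proportional to a solution. Put $p_i=v_i\cdot(x,y)$. At each point of $\mathbb T$, the principal arguments $\operatorname{Arg}(p_i/p_0)$ fill out a range of length less than $\pi$. Approximate the midpoint of that range uniformly by $\operatorname{Im}L$, with $L$ a real polynomial. Then a close polynomial approximation of $e^{-L}/p_0$, multiplied by $(x,y)$, is a solution. This proves Lemma 1.

Condition (A1) says that $v(\zeta)\ne0$ for all $v\in F$ and $\zeta\in\mathbb T$. By separation, a partition of unity and uniform approximation, there is a Laurent polynomial vector $U$ with
$$\operatorname{Re}v_i\cdot U\ge1\quad\text{on }\mathbb T,\qquad i=1,\dots,m. \tag{2}$$

A *certificate* is a nonzero vector $h\in\mathcal H^1$ such that $h(0)=0$ and $h=\sum\mu_iv_i$ on $\mathbb T$, with integrable weights $\mu_i\ge0$. The next lemma is a form of the duality in [9].

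**Lemma 2** A polytope whose members do not vanish on $\mathbb T$ is not stabilizable if and only if it has a certificate.

**Proof:** A certificate and a solution together would give $0=\operatorname{Re}h(0)\cdot u(0)=\int\operatorname{Re}h\cdot u>0$.

Suppose there is no solution. Then the functions $(\operatorname{Re}v_i\cdot u)_i$, with $u$ a complex polynomial vector, miss the open positive cone of $C(\mathbb T)^m$. The Hahn–Banach theorem gives positive measures $\nu_i$, not all zero, with $\int\zeta^k\sum v_i\,d\nu_i=0$ for all $k\ge0$.

By the F. and M. Riesz theorem, $\sum v_i\nu_i$ has a density $h\in\mathcal H^1$ with $h(0)=0$. No nontrivial nonnegative combination of the $v_i(\zeta)$ vanishes. Hence the $\nu_i$ have no singular parts, and $h\ne0$. ∎

**Lemma 3** There is a real polynomial matrix $P(z)$, invertible for $z\ne\pm1$, such that $P^{-1}F$ consists of polynomial vectors, satisfies (A1), and spans $\mathbb C^2$ at every point of $\mathbb T$. For every polytope contained in $F$, applying $P^{-1}$ preserves stabilizability and non-stabilizability, and changes the least controller order by a bounded amount.

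**Proof:** By (A2), spanning can fail only at $\zeta_0=\pm1$. If it fails, the real vectors $v_i(\zeta_0)$ lie on one ray, by (A1). After a constant real change of basis,
$$v_i=(a_i,(1-\zeta_0z)b_i),\qquad a_i(\zeta_0)>0.$$
Replace $v_i$ by $(a_i,b_i)$. This preserves (A1) and (A2), and divides every $v_i\wedge v_k$ by $1-\zeta_0z$. So the process stops after finitely many steps.

An old controller $(x,y)$ gives the new controller $(x,(1-\zeta_0z)y)$. Conversely, take a new controller, with sign chosen so that $p=ax+by$ is positive at $\zeta_0$. For the old family, the controller $((1-\zeta_0z)x+\eta,\ y)$ gives the closed-loop polynomial $(1-\zeta_0z)p+\eta a$. For small $\eta>0$, its root near $\zeta_0$ is real and satisfies $\zeta_0z=1+\eta a/p>1$. By compactness, no other root lies in $\overline{\mathbb D}$. ∎

Controllers pass to the reduced family through $P^{\mathsf T}$, and certificates pass back through $P$. We may therefore assume in Lemmas 5–9 that the $v_i$ span $\mathbb C^2$ everywhere on $\mathbb T$.

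We next need a factorization lemma, in the spirit of the Neuwirth–Newman theorem [15]. Call $f$ *moderate* if $|f(z)|\le K(1-|z|)^{-N}$. For a bounded real function $\alpha$ on $\mathbb T$, put
$$O_\alpha(z)=\exp\Big(j\int_{\mathbb T}\frac{\xi+z}{\xi-z}\,\alpha(\xi)\,\frac{|d\xi|}{2\pi}\Big).$$
This function has boundary argument $\alpha$, and $O_\alpha^{\pm1}$ are moderate.

An analytic function $c\not\equiv0$ with $\operatorname{Re}c\ge0$ in $\mathbb D$ is a positive multiple of $O_{\operatorname{Arg}c}$. If also $c(0)=1$, the Herglotz formula and the Cauchy–Schwarz inequality give
$$(1-|z|)|c|^2\le4\operatorname{Re}c,\qquad \frac{1-|z|}2\le\operatorname{Re}c\le|c|\le\frac2{1-|z|}. \tag{3}$$

Let $f$ be analytic on the inner side of an open arc $I$. A bounded real function $\alpha$ is a *phase of $f$ on $I$* if $f/O_\alpha$ continues analytically across $I$ with nonnegative values there. Schwarz reflection of logarithms shows that only $\alpha|_I$ matters. It also shows that a bounded real-analytic $\theta$ is a phase of $e^{j\theta}$. Phases add under multiplication.

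A *partition* will mean finitely many disjoint open arcs that cover $\mathbb T$ up to a finite set.

**Lemma 4** (a) Let $f$ be moderate near each point of $I$, with nonzero nontangential limits almost everywhere. If $\liminf\operatorname{Re}f\ge0$ at each point of $I$, then $\operatorname{Arg}f$ is a phase of $f$ on $I$.

(b) Let $f$ be analytic and moderate in $\mathbb D$. If $\alpha$ is a phase of $f$ on every arc of a partition, then $f/O_\alpha$ is rational.

**Proof:** We first note a growth estimate. Let $g$ be analytic on a small closed disc of radius $\delta$ centered on $\mathbb T$, with $|g|\le K|1-|z||^{-N}$. Let $\xi_1,\xi_2$ be the points where the boundary of the disc meets $\mathbb T$. The maximum principle for $g(z)(z-\xi_1)^N(z-\xi_2)^N$ gives $|g|\le K\delta^{-N}$ on the concentric disc of half the radius.

(a) Work on a compact subarc $I'$. For $0<\eta<1$, let $\alpha_\eta=\operatorname{Arg}(f+\eta)$ on $I'$ and $0$ elsewhere. Near $I'$ we have $\operatorname{Re}(f+\eta)>0$. So $\log((f+\eta)/O_{\alpha_\eta})$ has a bounded imaginary part that vanishes almost everywhere on $I'$. Hence the quotient reflects across the interior of $I'$ with positive values.

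By the growth estimate, these quotients are locally bounded uniformly in $\eta$. Let $\eta\to0$, using dominated convergence for $\alpha_\eta$.

(b) By reflection, $f/O_\alpha$ is analytic on the sphere outside a finite subset of $\mathbb T$. By the growth estimate, it has at most a pole at each of these points. ∎

For $0<\varepsilon<1/2$, let $u_\varepsilon$ denote any solution for $F_{1-\varepsilon}$, normalized by $v_0(0)\cdot u_\varepsilon(0)=1$. The vertices of $F_{1-\varepsilon}$ are $v_i^\varepsilon=(1-\varepsilon)v_i+\varepsilon v_0$.

**Lemma 5** There is an analytic vector $u$ in $\mathbb D$, with real Taylor coefficients, such that the functions $c_i=v_i\cdot u$ satisfy $\operatorname{Re}c_i\ge0$ and $c_0(0)=1$. Every certificate $h$ of $F$ satisfies $h\cdot u=0$. Moreover,
$$(1-|z|)\|u\|^2\le K\operatorname{Re}c_0, \tag{4}$$
and for every choice of $u_\varepsilon$,
$$\frac{|u\wedge u_\varepsilon|}{\|u_\varepsilon\|}\le K\varepsilon^\gamma(1-|z|)^{-N}. \tag{5}$$

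**Proof:** The plant $v_0$ is a combination of the $v_i^\varepsilon$ with fixed positive weights. Thus
$$0\le\operatorname{Re}v_i^\varepsilon\cdot u_\varepsilon\le K\operatorname{Re}v_0\cdot u_\varepsilon.$$
By (3) and spanning, the analogue of (4) holds for $u_\varepsilon$ near $\mathbb T$. By the maximum principle it holds throughout $\mathbb D$. In particular,
$$\kappa(1-|z|)\le\|u_\varepsilon\|\le K/(1-|z|).$$
Let $u$ be a locally uniform limit of some sequence $u_\varepsilon$ with $\varepsilon\to0$. It satisfies (4) and the conditions on the $c_i$.

Take a certificate $h=\sum\mu_iv_i$, and put $\mu=\sum\mu_i$ and $\varphi=h\cdot U$. By (2), $\mu\le\operatorname{Re}\varphi\le|\varphi|\le K\mu$ on $\mathbb T$, so $|\operatorname{Arg}\varphi|\le\pi/2-\kappa$.

Near $\mathbb T$ the function $\varphi$ is locally of class $\mathcal H^1$, and hence locally a Poisson integral. So $\liminf\operatorname{Re}\varphi\ge0$ on $\mathbb T$. By Lemma 4(a), $\varphi/O_{\operatorname{Arg}\varphi}$ is analytic near $\mathbb T$. The values of $O_{\operatorname{Arg}\varphi}$ lie in a sector of opening less than $\pi$. It follows that $\mu\in L^p$ for some $p>1$, and that $\|h\|\ge\kappa(1-|z|)^N$ near $\mathbb T$.

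Put $r=1-\sqrt\varepsilon$ and $\psi(\zeta)=\big((1-r)\operatorname{Re}(v_0\cdot u_\varepsilon)(r\zeta)\big)^{1/2}$. Then $\psi^2\le2$, and the mean of $\psi^2$ is $\sqrt\varepsilon$. Comparing $v_i(\zeta)$ with $v_i(r\zeta)$ gives
$$\operatorname{Re}v_i(\zeta)\cdot u_\varepsilon(r\zeta)\ge-2\varepsilon\operatorname{Re}(v_0\cdot u_\varepsilon)(r\zeta)-K\psi\ge-4\sqrt\varepsilon-K\psi.$$
By Hölder's inequality, the negative part of $\operatorname{Re}h(\zeta)\cdot u_\varepsilon(r\zeta)$ has integral at most $K\varepsilon^\gamma$.

The $\mathcal H^1$ function $h(z)\cdot u_\varepsilon(rz)$ vanishes at $0$, so the positive part has the same integral. The Schwarz formula therefore bounds this function by $K\varepsilon^\gamma/(1-|z|)$. Cauchy's estimate for $u_\varepsilon'$ then gives
$$|h\cdot u_\varepsilon|\le K\varepsilon^\gamma(1-|z|)^{-3}.$$
Hence $h\cdot u=0$, and so $|u\wedge u_\varepsilon|=\|u\|\,|h\cdot u_\varepsilon|/\|h\|$. This gives (5) near $\mathbb T$. The maximum principle for $u\wedge u_\varepsilon$ extends it to $\mathbb D$. ∎

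Define $C^*=u_2/u_1$. We call the case where $C^*$ is neither rational nor identically $\infty$ the *irrational case*. In that case, $V\cdot u\ne0$ almost everywhere on $\mathbb T$ for every nonzero Laurent polynomial vector $V$. The following lemma is the key step.

**Lemma 6** In the irrational case there is a partition such that, on each of its arcs, some fixed $i,k$ satisfy $v_i\wedge v_k\ne0$ and
$$\operatorname{Arg}c_i=\pi/2,\qquad \operatorname{Arg}c_k=-\pi/2\quad\text{almost everywhere}.$$

**Proof:** Fix a certificate $h$. Since $h\cdot u=0$, the moderate analytic function $q=(v_0\wedge h)/c_0$ satisfies
$$V\wedge h=q\,V\cdot u\quad\text{for every }V. \tag{6}$$
Let $V\ne0$ be a polynomial vector, and let $\theta$ be bounded and real-analytic on an arc $I$. There are two ways to obtain a phase.

**(P)** *If $e^{j\theta}V=\sum\lambda_iv_i$ on $I$, where each $\lambda_i$ is real-analytic and either positive or identically zero, then Lemma 4(a) applies to $e^{j\theta}V\cdot u$.* Indeed, near a point of $I$, each nonzero term satisfies, by (3),
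$$\operatorname{Re}(\lambda_ic_i)\ge\kappa\operatorname{Re}c_i-K(1-|z|)|c_i|\ge-K(1-|z|).$$

**(D)** *If $\operatorname{Re}(e^{j\theta}V\wedge v_i)\ge0$ on $I$ for all $i$, then Lemma 4(a) applies to $e^{j\theta}V\wedge h$.* Indeed, this function is locally of class $\mathcal H^1$, with nonnegative real part almost everywhere on $I$.

If $e^{j\theta}$ and the $\lambda_i$ exist pointwise, they can be chosen semialgebraically in $\zeta$. After a finite subdivision of the arc, they have the regularity required in (P) and (D).

*Step 1: $q$ has a phase on each arc of some partition.*

Call $v\in F$ *visible* at $\zeta$ if the numbers $(v\wedge v_i)(\zeta)$ lie in a closed half-plane whose boundary passes through $0$. For fixed $v$, the set of such $\zeta$ is a finite union of arcs and points. We claim that, on either side of any $\zeta_0\in\mathbb T$, some fixed $v$ is visible throughout a small arc ending at $\zeta_0$.

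For $\zeta$ near $\zeta_0$, let $S_\zeta$ be the set of complex lines $\mathbb Cv(\zeta)$, $v\in F$. Use an affine chart of the projective line with denominator $V\mapsto V\cdot U(\zeta_0)$. In this chart $S_\zeta$ is a compact connected plane set, and it is the image of $F$ under a uniformly Lipschitz map. By spanning, its diameter is at least $\kappa$. So its boundary projects onto an interval of length at least $\kappa$.

A boundary point $\mathbb CV$ is a limit of lines outside $S_\zeta$. Hence the numbers $V\wedge v_i(\zeta)$ lie in a closed half-plane whose boundary passes through $0$. Their convex hull contains $0$, so $0$ lies on a segment joining two of them. Thus $\mathbb CV=\mathbb Cv(\zeta)$ for a visible $v$ on some segment $[v_i,v_k]$.

Consequently, for all $\zeta$ near $\zeta_0$, the visible part of the union of these segments has length at least $\kappa$. If the claim were false, every $v$ would eventually be invisible as $\zeta\to\zeta_0$ from the given side. That length would then tend to zero by bounded convergence. This proves the claim.

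For the $v$ just found, (D) gives a phase of $v\wedge h$ on a smaller one-sided arc. Also, $v\cdot u$ is a positive multiple of some $O_\alpha$. By (6), $q$ has a phase on that arc. Compactness of $\mathbb T$ completes the step. By Lemma 4(b), $q=RO_{\alpha_0}$ with $R$ rational and nonnegative on $\mathbb T$.

*Step 2: For each polynomial vector $V\ne0$, both $V\cdot u$ and $V\wedge h$ have phases on the arcs of some partition.*

At a point where $V(\zeta)\ne0$, either the numbers $V\wedge v_i$ lie in a half-plane as in (D), or their convex hull contains $0$. In the latter case $V(\zeta)$ is a complex multiple of some $v(\zeta)$, as in (P). So on each arc of a suitable partition, one of the two functions has a phase. Subdivide at the zeros and poles of $R$. Then (6) gives a phase of the other function.

*Step 3: Almost every point of $\mathbb T$ selects a pair of vertices.*

Almost everywhere, $h\cdot u=0$ forces $\mu_l\operatorname{Re}c_l=0$ for all $l$. Call $v_l$ *active* at $\zeta$ if $\operatorname{Re}c_l(\zeta)=0$.

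Suppose three active vectors are independent over $\mathbb R$. By Cramer's rule, $u(\zeta)$ is then proportional to one of finitely many nonzero Laurent polynomial vectors. In the irrational case this happens only on a null set.

So, by Carathéodory's theorem, $h(\zeta)$ is almost everywhere a nonnegative combination of two active vectors. Almost everywhere we also have $h\ne0$, $h\cdot u=0$ and $c_l\ne0$ for all $l$. Hence the two vectors can be labelled so that
$$c_i=j\sigma,\qquad c_k=-j\tau,\qquad h=\beta(\tau v_i+\sigma v_k),\qquad \sigma,\tau,\beta>0. \tag{7}$$
Here $v_i\wedge v_k\ne0$ at $\zeta$. Otherwise $v_k(\zeta)$ would be a negative multiple of $v_i(\zeta)$, contrary to (A1).

Put $\nu=-j/(v_i\wedge v_k)$. At a point satisfying (7), the functionals $V\mapsto V\cdot u$ and $V\mapsto\nu(\tau v_i+\sigma v_k)\wedge V$ agree on $v_i$ and $v_k$, so they are equal. Thus $(\sigma,\tau)$ belongs to the cone
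$$Q_\zeta=\{(\sigma,\tau)\in[0,\infty)^2:\ \operatorname{Re}[\nu(\tau v_i+\sigma v_k)\wedge v_l]\ge0\ \text{ for all }l\}.$$
After multiplication by $|v_i\wedge v_k|^2$, the constraints have trigonometric polynomial coefficients. Equality in a nontrivial constraint gives one of finitely many relations $V\cdot u=0$. Hence $(\sigma,\tau)$ is almost everywhere an interior point of $Q_\zeta$.

*Step 4: The pair need change only finitely often.*

Fix $(i,k)$ with $v_i\wedge v_k\not\equiv0$. Choose a partition that avoids the zeros of $v_i\wedge v_k$, such that on each arc one of the following holds throughout.

- The cone $Q_\zeta$ has empty interior.
- The cone $Q_\zeta$ is spanned by trigonometric polynomial vectors $(\sigma_\pm,\tau_\pm)$ with $\sigma_+\tau_--\sigma_-\tau_+>0$, each entry being positive or identically zero.

On an arc $I$ of the second kind, put
$$V_\pm=\tau_\pm v_i+\sigma_\pm v_k,\qquad A_\pm=V_\pm\cdot u,\qquad B_\pm=\nu V_\pm\wedge h.$$
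The four functions $A_\pm,B_\pm$ have nonnegative real part on $I$. By (6), $A_+/A_-=B_+/B_-$. So
$$\alpha=\operatorname{Arg}B_+-\operatorname{Arg}B_--\operatorname{Arg}A_++\operatorname{Arg}A_-$$
takes values in $\{0,\pm2\pi\}$.

We claim that $\alpha$ is almost everywhere equal to a step function with finitely many jumps. Choose $M$ so that $z^MV_\pm$ are polynomial. Put $f_\pm=z^MV_\pm\cdot u$ and $g_\pm=z^MV_\pm\wedge h$. By (P) and (D), these have on $I$ the respective phases
$$\operatorname{Arg}A_\pm+M\arg\zeta,\qquad \operatorname{Arg}B_\pm-\arg\nu+M\arg\zeta.$$
Step 2 supplies phases on a partition of the rest of $\mathbb T$. Apply Lemma 4(b) to each factor in the identity $g_+f_-=g_-f_+$. It shows that $O_\alpha$ is rational for some bounded extension of $\alpha$. Hence $\alpha$ is continuous off a finite set, which proves the claim.

At a point of $I$ where (7) holds with $(\sigma,\tau)$ interior to $Q_\zeta$, direct substitution gives
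$$A_\pm=j(\tau_\pm\sigma-\sigma_\pm\tau),\qquad B_\pm=-\beta A_\pm.$$
So $\alpha=2\pi$ there.

Conversely, $\alpha=2\pi$ forces $A_+=-jt$ and $A_-=jt'$ with $t,t'>0$. Solving for $c_i$ and $c_k$ gives $c_i=j\sigma$ and $c_k=-j\tau$, where
$$(\sigma,\tau)=\frac{t'(\sigma_+,\tau_+)+t(\sigma_-,\tau_-)}{\sigma_+\tau_--\sigma_-\tau_+}$$
has positive entries.

Thus, up to null sets, the sets $\{\alpha=2\pi\}$ are finite unions of arcs with the required property. By Step 3, as $(i,k)$ and $I$ vary, they cover almost all of $\mathbb T$. ∎

Let $Z$ be the set of endpoints of this partition. On one of its arcs $I$, the functions $c_i,c_k$ reflect with imaginary values. So their Herglotz measures do not charge $I$, and their Herglotz integrals continue them to $\mathbb C\setminus(\mathbb T\setminus I)$.

Let $\mathsf A$ be the matrix with rows $v_i,v_k$. Solving $\mathsf Au=(c_i,c_k)^{\mathsf T}$, we find that $u$ continues across $I$ as
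$$u^I(z)=R_I(z)u(1/z),\qquad R_I(z)=-\mathsf A(z)^{-1}\mathsf A(1/z). \tag{8}$$
In a thin annulus about $\mathbb T$, on both sides of $I$, the continued function satisfies
$$\|u\|\le K\operatorname{dist}(z,\mathbb T\setminus I)^{-N}. \tag{9}$$

**Lemma 7** In the irrational case, $F_{1-\varepsilon}$ has a solution of degree $O(\log^2(1/\varepsilon))$.

**Proof:** If $\operatorname{Re}c_0$ vanished on $\mathbb T\setminus Z$, the Herglotz measures of all the $c_i$ would be carried by $Z$, and $u$ would be rational. So $\operatorname{Re}c_0\ge\kappa$ near some closed arc $I_0$ disjoint from $Z$. By (2) and Runge's theorem, some polynomial vector $U_0$ satisfies $\operatorname{Re}v_i\cdot U_0\ge1/2$ on $\mathbb T\setminus I_0$.

Put $r=1-\varepsilon^3$. By (4), on $\mathbb T$,
$$\operatorname{Re}v_i^\varepsilon(\zeta)\cdot u(r\zeta)\ge\varepsilon\operatorname{Re}c_0(r\zeta)-K\sqrt{\varepsilon^3\operatorname{Re}c_0(r\zeta)}\ge\frac\varepsilon2\operatorname{Re}c_0(r\zeta)-K\varepsilon^2.$$
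Consider $I_0$ and its complement separately. For a small fixed $\eta>0$ and all small $\varepsilon$, we obtain
$$\operatorname{Re}v_i^\varepsilon(\zeta)\cdot\big(u(r\zeta)+\eta\varepsilon U_0(\zeta)\big)\ge\kappa\varepsilon\quad\text{on }\mathbb T.$$

It remains to approximate $u$ on $|z|\le r$ within $\varepsilon^2$. We use the standard dyadic subdivision of a Cauchy integral, over the contour
$$\Gamma=\{(1-\varepsilon^3/2+\kappa\operatorname{dist}(\zeta,Z))\,\zeta:\ \zeta\in\mathbb T\}.$$
For a small fixed $\kappa$, the continuation of $u$ is analytic on and inside $\Gamma$. By (9), $\|u\|\le\varepsilon^{-N}$ on $\Gamma$. Also,
$$\int_\Gamma\frac{|dt|}{|t|-r}=O(\log(1/\varepsilon)).$$
So $\Gamma$ splits into $O(\log(1/\varepsilon))$ pieces, each of diameter at most half its distance from the disc $|z|\le r$. Choose a point $t_0$ on each piece, and expand
$$\frac1{t-z}=\sum_{l\ge0}\frac{(t_0-t)^l}{(t_0-z)^{l+1}}.$$
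Keeping $O(\log(1/\varepsilon))$ terms on each piece gives the required accuracy. Symmetrization completes the proof. ∎

**Lemma 8** In the irrational case, $d(\varepsilon)\ge\kappa\log^2(1/\varepsilon)$ for small $\varepsilon$.

**Proof:** *Step 1: $C^*$ has a branch point.*

Near $\zeta_0\in Z$, write $z=\zeta_0(1-e^w)$ and regard $u$ as a function of $w$. Apply (8) to the two arcs adjacent to $\zeta_0$. It shows that $u$ continues to a half-plane $\operatorname{Re}w<-\tau_0$, with
$$u(w+2\pi j)=\mathsf M(z)u(w)$$
for a rational matrix $\mathsf M$ with $\det\mathsf M\not\equiv0$. By (9) and this relation, $\|u\|\le Ke^{N|\operatorname{Re}w|}$ on each horizontal strip.

We use the following observation. Let $f$ be a scalar function with such growth, and suppose $f(w+jT)=\Lambda f(w)$, where $\Lambda$ is a nonzero meromorphic germ in $t=e^{2\pi w/T}$. Write $\Lambda=t^ke^{\ell(t)}$ with $\ell$ analytic. Put $\sigma=w/(jT)$ and
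$$E=\exp\big(\pi jk\sigma(\sigma-1)+\sigma\ell(t)\big).$$
Then $E(w+jT)=\Lambda E(w)$, and $\log|E|=O(|\operatorname{Re}w|)$ on horizontal strips. Hence $f/E$ is a meromorphic germ in $t$.

The function $J(w)=u(w)\wedge u(w+2\pi j)$ satisfies $J(w+2\pi j)=\det\mathsf M\cdot J(w)$. So either $J\equiv0$, or
$$|J(w)|\ge\kappa e^{-N|\operatorname{Re}w|}\quad\text{for }|\operatorname{Im}w|\le1\text{ and large }-\operatorname{Re}w. \tag{10}$$

Suppose $J\equiv0$. Then $u_2/u_1$ is single-valued near $\zeta_0$, and $\mathsf Mu=\Lambda u$. The eigenvalue $\Lambda$ is a nonzero meromorphic germ in $e^{w/2}$, and $u(w+4\pi j)=\Lambda^2u(w)$. Apply the observation to both components of $u$, with $T=4\pi$. It follows that $u_2/u_1$ is meromorphic at $\zeta_0$.

If this happened at every point of $Z$, each ratio $c_i/c_k$ from Lemma 6 would be meromorphic on $\overline{\mathbb D}$ and real on an arc. It would then be real on all of $\mathbb T$, hence rational, and $C^*$ would be rational too. So (10) holds at some $\zeta_0$, which we now fix.

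*Step 2: A controller of low order cannot follow the branch point.*

Let $(x,y)$ be a coprime stabilizing controller for $F_{1-\varepsilon}$, of degree at most $d$, and put $L=\log(1/\varepsilon)$. The positive measure $\frac1{2\pi}\Delta\log\|(x,y)\|$ has total mass at most $d$.

Let $\eta>0$ be a constant to be fixed below. Consider the discs $B_\tau=\{|w+\tau|<20\}$, with $\tau$ running in steps of $40$ from a large constant up to $\eta L$. Their images in the $z$-plane are disjoint, and each image is covered at most seven times. So on one of these discs the pulled-back measure has mass
$$\mathfrak m\le Kd/(\eta L).$$

On that disc, multiply $(x,y)$ by a zero-free analytic function to obtain a vector $f$ with $\|f\|=1$ on the boundary. Then $-\log\|f\|$ is a Green potential of mass $\mathfrak m$. Therefore
$$\|f\|\le1,\qquad \iint_{B_\tau}-\log\|f\|\le K\mathfrak m. \tag{11}$$

The analytic function $f\wedge u$ is bounded by $Ke^{N\tau}$ on $B_\tau$. On $|w+\tau|\le1$ we have $1-|z|\ge\kappa e^{-\tau}$, so (5) bounds it there by $K\varepsilon^\gamma e^{N\tau}$. By the three circles theorem, a bound of the latter form, with a smaller $\gamma$, holds on $|w+\tau|\le10$.

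The controller is single-valued, so $f(w)$ and $f(w+2\pi j)$ are proportional. Hence, for $|w+\tau|\le1$,
$$\kappa e^{-N\tau}\le|J(w)|\le\frac{K\varepsilon^\gamma e^{2N\tau}}{\|f(w)\|\,\|f(w+2\pi j)\|}.$$
Take logarithms, average over $|w+\tau|\le1$, and use (11). This gives
$$K\mathfrak m\ge\gamma L-3N\tau-K.$$
With $\eta=\gamma/(6N)$ we get $\mathfrak m\ge\kappa L$, and so $d\ge\kappa L^2$. ∎

**Lemma 9** If $C^*$ is rational or identically $\infty$, then $d(\varepsilon)$ is bounded.

**Proof:** Let $u$ be proportional to the coprime real polynomial pair $(x,y)$. Put $p_v=v\cdot(x,y)$ and $p_l=p_{v_l}$. For $v$ in the relative interior $F^\circ$ we have $\operatorname{Re}v\cdot u>0$, so $p_v$ has no zeros in $\mathbb D$. We shall push its zeros on $\mathbb T$ outward by a perturbation of fixed degree.

Let $\Sigma$ be the set of $\zeta\in\mathbb T$ such that $p_v(\zeta)=0$ for some $v\in F^\circ$. Take such a pair $(v,\zeta)$, and any $l$ with $p_l(\zeta)\ne0$. Such an $l$ exists by spanning.

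For small real $t$ of either sign, $p_v+tp_l$ has no zeros in $\mathbb D$. So $p_v/p_l$ takes no real value in $\mathbb D$ near $\zeta$. It follows that the zero is simple and that $\zeta p_v'(\zeta)/p_l(\zeta)$ is imaginary. The set of $v\in F^\circ$ with $p_v(\zeta)=0$ is convex. Therefore
$$\sigma(\zeta)=-\zeta p_v'(\zeta)/|p_v'(\zeta)|$$
depends only on $\zeta$.

We claim that there are a point $\xi\in\mathbb T\setminus\Sigma$ and a rational function $e$, with no finite pole other than $\xi$, such that $e/\sigma>0$ on $\Sigma$. If $\Sigma$ is finite, this follows by interpolation.

Suppose $\Sigma$ is infinite. All products $p_i\bar p_k$ are real on $\Sigma$, and hence on $\mathbb T$. So $\Sigma$ is the set where one of them is negative, which is open and has finitely many components. On it, $v$ can locally be chosen continuously in $\zeta$, so $\sigma$ is continuous.

Where $c_i/c_k=p_i/p_k$ is negative on $\mathbb T$, the argument of $c_i$ has the locally constant boundary value $\pm\pi/2$. So $c_i$, and with it $c_0=c_ip_0/p_i$, continues across $\Sigma$ with imaginary values. Since $c_0(0)=1$, this shows that $\Sigma\ne\mathbb T$.

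Choose $\xi\notin\Sigma$ and put $\chi(z)=j(\xi+z)/(\xi-z)$, a real coordinate on $\mathbb T\setminus\{\xi\}$. Let $\zeta_k$ be the zeros of $p_0$ on $\mathbb T$. The polynomial
$$jp_0\Big/\prod_k(\chi-\chi(\zeta_k))$$
is a nonzero real multiple of $\sigma$ at each point of $\Sigma$. Multiplying it by a real polynomial in $\chi$, with zeros outside $\Sigma$, corrects the sign on each component. This proves the claim.

In either case, define $\chi$ from $\xi$ as above. The function $1+\chi^2$ is positive on $\mathbb T\setminus\{\xi\}$ and vanishes at $0$. So for large $M$ the vector $\hat u=e(1+\chi^2)^MU$ has no finite pole other than $\xi$. By (2),
$$\operatorname{Re}\frac{v(\zeta)\cdot\hat u(\zeta)}{-\zeta p_v'(\zeta)}>0\quad\text{whenever }v\in F^\circ,\ \zeta\in\mathbb T,\ p_v(\zeta)=0. \tag{12}$$

The pairs $(v,\zeta)$ in (12) with $v\in F_{1-\varepsilon}$ form a compact set on which $\zeta\ne\xi$. So for these pairs, (12) persists when $\hat u$ is replaced by the symmetrization of $\hat u(rz)$, with $r<1$ close to $1$.

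After this replacement, (12) says that passing from $(x,y)$ to $(x,y)+\eta\hat u$ moves every boundary zero strictly outward. By compactness and the implicit function theorem, no zero remains in $\overline{\mathbb D}$ for small $\eta>0$. Clearing denominators gives a controller whose order is independent of $\varepsilon$. ∎

**Proof of Theorem 1:** The convergence follows from Lemma 1 and (5), since $u$ has no zeros in $\mathbb D$. Lemmas 7–9 give the order estimates, and Lemma 3 transfers everything to the original family. ∎

**Proof of Theorem 2:** (i) By Lemma 2, the segment $[v,v']$ has a certificate $h=\mu v+\mu'v'$. It is also a certificate of $F$, so $h\cdot u=0$.

Put $W=v\wedge v'$. If $W\equiv0$, then $h$ is proportional to $v$. Otherwise, $\overline W(v\wedge h)=\mu'|W|^2$ is real on $\mathbb T$ and has only finitely many nonzero Fourier coefficients of negative index. So it is a trigonometric polynomial. The same holds for $\overline W(v'\wedge h)$, and hence $h$ is rational. In both cases Theorem 1(i) applies.

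(ii) One direction follows from (i). For the other, return to the original family and the variable $s$. On the imaginary axis, a certificate has the form
$$h=(1+z)^n\mu\,(a_h,b),\qquad a_h=-bC^*,$$
where $a_h(j\omega)$ lies in the Kharitonov rectangle $\{a(j\omega):(a,b)\in F\}$.

Since $h\cdot u=0$, the numbers $v\wedge h$, $v\in F$, are a common multiple of the numbers $v\cdot u$. So almost everywhere they lie in a half-plane whose boundary passes through $0$. They are also a common nonzero multiple of the numbers $a-a_h$. Therefore
$$a_h(j\omega)\text{ lies on the boundary of the rectangle for almost every }\omega. \tag{13}$$

If $d(\varepsilon)$ is bounded, then $a_h$ is rational by Theorem 1. It lies on the line through one particular side of the rectangle for infinitely many $\omega$, and hence for all $\omega$. Since it also lies in the rectangle, it stays on that side. So $h$ is a certificate of the corresponding Kharitonov edge, and Lemma 2 applies. ∎

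**Proof of Theorem 3:** Put $a_0=s^2-9$ and $b=(s-2)(s-4)$. These are coprime, so $\rho^*>0$. At $\rho=1/3$ one member has a cancellation at $s=4$, so $\rho^*\le1/3$. Since $b$ has degree two and no imaginary zeros, the margin is regular.

Write $\rho=\rho^*$, and let $\mathcal B$ be the box of quadratics with all coefficients in $[-\rho,\rho]$. For a certificate $h$, put
$$G=a_0+bC^*=a_0-bh_1/h_2.$$
For $\delta$ in the interior of $\mathcal B$, the function $(a_0+\delta)u_1+bu_2$ has no zeros in $\operatorname{Re}s>0$. Hence $G+\delta$ has none either, and $u_1$ does not vanish at $2$ or $4$.

In particular, $|G(s)|\ge\rho(1+s+s^2)$ for $s>0$, while $G(2)=-5$ and $G(4)=7$. So $G$ has a pole in $(2,4)$. By (13), $G(j\omega)$ lies almost everywhere on the boundary of the rectangle
$$|\operatorname{Re}G|\le\rho(1+\omega^2),\qquad |\operatorname{Im}G|\le\rho|\omega|.$$

*Step 1: $G$ is transcendental.*

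Suppose $G$ is algebraic. Then it extends continuously, with values in the sphere, to the closed half-plane including $\infty$. The function $t=s/G$ is analytic in $\operatorname{Re}s>0$, and $t(0)=t(\infty)=0$. Its image is open, contains $0$, and omits the real numbers of modulus greater than $1/\rho$.

So the boundary of the image meets both the positive and the negative real axis. Thus $G(j\omega)/(j\omega)$ is positive at one finite nonzero frequency and negative at another. At these frequencies, $G(j\omega)$ is the midpoint of the side $\operatorname{Im}G=\rho\omega$ and of the side $\operatorname{Im}G=-\rho\omega$, respectively. By continuity, $G-\rho s$ is real on one interval of the imaginary axis, and $G+\rho s$ is real on another.

Reflection across these two intervals continues $G$ to the left half-plane as $G(-s)+2\rho s$ and as $G(-s)-2\rho s$. Both continuations satisfy the irreducible equation $\Phi(s,g)=0$ of $G$. So the irreducible polynomials $\Phi(s,g)$ and $\Phi(s,g+4\rho s)$ share a root and are proportional. The finite set of roots is then invariant under translation by $4\rho s$, which is impossible. Hence $G$, and with it $C^*$, is transcendental.

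*Step 2: The graph of $G$ lies on the boundary of stabilizability.*

For real $s_1$ near $2$, real $s_2$ near $4$, and real $g_1,g_2$, put $\tilde b=(s-s_1)(s-s_2)$. Let $\tilde a$ be the monic quadratic with $\tilde a(s_k)=g_k$. Let $\mathcal S$ be the set of $(s_1,g_1,s_2,g_2)$ for which the interval plant $(\tilde a+\mathcal B,\tilde b)$ is stabilizable. We claim that
$$(s_1,G(s_1),s_2,G(s_2))\in\partial\mathcal S. \tag{14}$$

First take $g_k=G(s_k)$, and define
$$\tilde h=\frac{b(-s)}{\tilde b(-s)}\left(\frac{(\tilde a-a_0)h_2+bh_1}{\tilde b},\ h_2\right).$$
The inner numerator equals $(\tilde a-G)h_2$, which vanishes at $s_1$ and $s_2$. So $\tilde h\in\mathcal H^1$, and $\tilde h$ vanishes at $z=0$. On the imaginary axis, $\tilde h$ is the combination of the new vertices with weights $|b/\tilde b|^2\mu_i$. It is therefore a certificate, and the point in (14) is not in $\mathcal S$.

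Next let $(x,y)$ stabilize (1) at radius $(1-\varepsilon)\rho$, and put $p=(a_0x+by)/(1-\varepsilon)$. Then $p+\delta x$ is Hurwitz of full degree for all $\delta\in\mathcal B$. Take $g_k=p(s_k)/x(s_k)$. The polynomial pair
$$\big(x,\ (p-\tilde ax)/\tilde b\big)$$
stabilizes $(\tilde a+\mathcal B,\tilde b)$, because its closed-loop polynomials are $p+\delta x$. By Theorem 1, $g_k\to G(s_k)$ as $\varepsilon\to0$. This proves (14).

*Step 3: Conclusion.*

If stabilizability were a semialgebraic condition, then $\mathcal S$ would be semialgebraic. Some nonzero polynomial $\Psi$ would vanish on $\partial\mathcal S$, and so
$$\Psi(s_1,G(s_1),s_2,G(s_2))\equiv0.$$
Expand $\Psi$ in its last two variables. Since $G$ is transcendental, each coefficient vanishes at $(s_1,G(s_1))$ for all $s_1$ near $2$. For the same reason, each coefficient is the zero polynomial. This contradiction completes the proof. ∎

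## 4. DISCUSSIONS AND EXAMPLES

**Example 1** Order two in Theorem 3 is the least possible. For a first-order interval plant, let $R_0$ and $R_1$ be the rectangles formed by the constant coefficients and by the leading coefficients of $(a,b)$.

If $0\notin\operatorname{conv}(R_0\cup R_1)$, a separating vector $(x,y)$ is a stabilizing constant controller. Otherwise $\lambda r_1+(1-\lambda)r_0=0$ for some $r_k\in R_k$ and $\lambda\in[0,1]$. Then some member has a cancellation at $s=\lambda/(1-\lambda)\in[0,\infty]$, and no controller exists. This is a semialgebraic test.

**Example 2** The family (1) needs order $\Theta(\log^2(1/\varepsilon))$, by Theorems 1 and 3. By Theorem 2(i), every segment in its critical box is stabilizable. By openness and compactness, finitely many controllers suffice to stabilize each segment of a slightly larger box. Yet no controller of any order stabilizes that box.

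The same reasoning applies to every family in case (ii) of Theorem 1. So the passage from segments to intervals, which [2] establishes for common numerators up to order four, fails for feedback at order two.

**Remark 1** Lemma 6 describes the optimal design in the irrational case. The frequency axis splits into finitely many bands. On each band, $-1/C^*(j\omega)$ lies on the value set of one fixed segment joining two vertices.

**Remark 2** Definition 1 is symmetric in $a$ and $b$. So Theorem 2(ii) also holds for a fixed denominator and an interval numerator.

**Remark 3** Theorem 3 excludes every test made of finitely many polynomial inequalities in the endpoints. By the Tarski–Seidenberg theorem, it also excludes exact tests by linear or bilinear matrix inequalities of fixed size with semialgebraic data. It does not assert undecidability in the sense of Turing.

**Remark 4** The constants in Theorem 1 depend on the family, and the construction in Lemma 7 starts from the limiting solution. We do not determine the order when (A1) or (A2) fails. The converse of Theorem 2(i) is proved only for interval plants with a fixed numerator or a fixed denominator.

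## 5. CONCLUSIONS

At a regular margin of a polytope of single-input single-output plants, all nearly optimal controllers approach one limit. The order they need is bounded if that limit is rational, and is $\Theta(\log^2(1/\varepsilon))$ otherwise. For interval plants with a fixed numerator and a regular margin, bounded order means exactly that one Kharitonov edge determines the margin. For second-order interval plants, stabilizability cannot be expressed by any finite algebraic criterion.
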